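\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dlq}{\delta\mathbf{q}}
\newcommand{\dlv}{\delta\mathbf{v}}
\newcommand{\dlQ}{\delta\mathbf{Q}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for Local Voltage Regulation in Linearized Multiphase Radial Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverters reacting to their own voltage readings interact through the feeder, and in a multiphase grid this interaction is not symmetric. Kekatos, Zhang, Giannakis, and Baldick showed that their local reactive power control rule still settles at an equilibrium if its step size is below an explicit threshold. The result concerns a linearized radial grid with fixed active injections and a diagonal dominance condition on the line reactances. It is proved here, for the same model and threshold, by one summation by parts and one expansion of a square. The argument works directly on the branch equations, so the voltage sensitivity matrix is never constructed or factored. Diagonal dominance is relaxed to the positivity of one quadratic form per line, which also holds for positive-definite reactance matrices. The earlier guarantees for unlimited reactive support, which had separate proofs, follow as special cases.
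\end{abstract}

\section{Introduction}\label{sec:intro}
Solar generation can move feeder voltages faster than regulators and capacitor banks are able to follow. Inverters can counteract these swings with reactive power, and they need no communication if each one responds only to its own voltage. Since an injection also changes the readings of other inverters, such rules close a grid-wide feedback loop whose stability has to be established.

For single-phase grids under the linearized model of \cite{BW}, the matrix $\bX$ mapping reactive injections to squared voltage magnitudes is symmetric and positive-definite. Local rules can then be analyzed as optimization algorithms. Droop control is treated this way in \cite{FCL13}, \cite{Zhou}, gradient projection in \cite{ZhuLiu}, and a proximal gradient rule in \cite{SGC15}.

Mutual resistances destroy this symmetry in multi-phase grids. Using the model of Gan and Low \cite{GanLow}, Kekatos \emph{et al.} nevertheless proved that the proximal rule converges \cite[Sec.~IV-C and Prop.~6]{KZGB}. This is the main convergence theorem of \cite{KZGB}, and its proof has four stages. Matrix $\bX$ is factored using an inverse incidence matrix, Kronecker products, and a permutation. The factored matrix is split into symmetric and anti-symmetric parts to establish positive-definiteness. The step sizes $\mu$ for which $\|\mathbf{I}-\mu\bX\|_2<1$ are obtained from a linear matrix inequality. Non-expansiveness of the proximal operator then yields a contraction. The later analyses known to us build on that proof: \cite[Prop.~2]{Gupta23} invokes its step size bound, and \cite{Gupta22} quotes its positive-definiteness result. The model has recently been extended to transformers \cite{XXL}, which are not considered here.

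This note makes two contributions. First, for the linearized radial model of Section~\ref{sec:model}, the first three stages are replaced by the two scalar relations \eqref{eq:parts} and \eqref{eq:square}. The resulting proof (Section~\ref{subsec:con}) covers the entire step size range of \cite{KZGB}, allows for missing phases, and uses no result from \cite{KZGB}. Second, it identifies the condition on the lines that is necessary and sufficient for $\mathbf{I}-\mu\bX$ to be a Euclidean contraction for some $\mu>0$. The inter-phase coupling pattern and the unconstrained guarantees of \cite{KZGB} are also recovered, and Section~\ref{sec:example} gives a feeder on which the threshold is tight.

Both ingredients are classical. The summation by parts is Tellegen's theorem \cite{Tellegen} applied to perturbations of flows and squared voltages. Line-by-line expansions of this kind appear for single-phase grids in \cite{Zhou}, \cite{SGC15}, and for three-phase admittance matrices in \cite{BG}. The expansion of the square is the standard estimate for co-coercive maps; see e.g., \cite{MP}, \cite{ZM}. The closing contraction step is the one in \cite{KZGB}. What is added here is the observation that these tools, applied to the branch equations, deliver exactly the threshold of \cite{KZGB} and make its matrix constructions unnecessary.

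As for \emph{notation}, vectors and matrices are set in boldface. Superscripts $^{\top}$, $^{*}$, and $^{H}$ mean transpose, conjugate, and conjugate transpose. The Euclidean and spectral norms are both written $\|\cdot\|_2$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $[y]_+:=\max\{y,0\}$.

\section{Grid and Controller Modeling}\label{sec:model}
This section fixes the setting, which is that of \cite{KZGB}.

\subsection{Modeling of Multi-Phase Feeders}\label{subsec:grid}
The grid is a tree on buses $0,\ldots,N$ rooted at bus $0$. Bus $n\geq 1$ has parent $\pi_n$ and set of children $\mathcal{C}_n$, and it is fed by line $n$. Bus $n$ and line $n$ carry the phases $\Phi_n\subseteq\Phi_{\pi_n}\subseteq\{1,2,3\}$. The line has a symmetric impedance matrix $\mathbf{Z}_n$ with entries $z_n^{\phi\psi}=r_n^{\phi\psi}+jx_n^{\phi\psi}$. With $\alpha:=e^{-j2\pi/3}$, define $\tilde{\mathbf{Z}}_n$ by
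\begin{equation*}
[\tilde{\mathbf{Z}}_n]_{\phi\psi}:=\alpha^{\psi-\phi}z_n^{\phi\psi}.
\end{equation*}
The 3-dimensional vectors of injections $\mathbf{s}_n=\mathbf{p}_n+j\bq_n$, line flows $\mathbf{S}_n=\mathbf{P}_n+j\mathbf{Q}_n$, and squared voltage magnitudes $\bv_n$ obey the linearized equations \cite{GanLow}, \cite[Eq.~(8)]{KZGB}
\begin{subequations}\label{eq:model}
\begin{align}
\mathbf{s}_n&=\sum_{k\in\mathcal{C}_n}\mathbf{S}_k-\mathbf{S}_n\label{eq:model-s}\\
\bv_{\pi_n}-\bv_n&=2\real[\tilde{\mathbf{Z}}_n^{*}\mathbf{S}_n]\label{eq:model-v}
\end{align}
\end{subequations}
for $n\geq1$, with $\bv_0=v_0\mathbf{1}$ fixed. Injections, flows, and impedances on absent phases are zero. The stacked vectors $\bq$ and $\bv$ list only the existing pairs $i=(n,\phi)$ with $n\geq 1$. Active injections are held constant throughout.

Equation \eqref{eq:model-s} determines the flows from the leaves up, and \eqref{eq:model-v} then determines the voltages from the root down. Hence $\bv(\bq)=\bX\bq+\bv(\mathbf{0})$ for a real square matrix $\bX$. A change $\dlq$ in the injections causes changes $\dlQ_n$ and $\dlv=\bX\dlq$ satisfying $\dlv_0=\mathbf{0}$ and
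\begin{subequations}\label{eq:inc}
\begin{align}
\dlq_n&=\sum_{k\in\mathcal{C}_n}\dlQ_k-\dlQ_n\label{eq:inc-q}\\
\dlv_{\pi_n}-\dlv_n&=2\imag[\tilde{\mathbf{Z}}_n]\,\dlQ_n.\label{eq:inc-v}
\end{align}
\end{subequations}
The convergence proof needs no other description of $\bX$.

\subsection{Local Control Rule}\label{subsec:rule}
Pair $i$ has a reactive power limit $\overline{q}_i\in[0,\infty]$ and a marginal cost $c_i\geq0$. For a step size $\mu>0$, the rule of \cite[Eqs.~(23)--(25)]{KZGB} can be written as
\begin{equation}\label{eq:rule}
q_i^{t+1}=g_i\big(q_i^t-\mu(v_i(\bq^t)-v_0)\big)
\end{equation}
where $g_i(y):=\sign(y)\min\{\overline{q}_i,[|y|-\mu c_i]_+\}$. An \emph{equilibrium} is a fixed point of \eqref{eq:rule}. Each $g_i$ is continuous and piecewise linear with slopes 0 or 1, so that
\begin{equation}\label{eq:lip}
|g_i(y)-g_i(y')|\leq|y-y'|\quad\text{for all }y,y'.
\end{equation}

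\section{Convergence in Multi-Phase Grids}\label{sec:conv}
Line $n$ enters the proof only through the quadratic form $E_n(\bu):=\bu^{\top}\imag[\tilde{\mathbf{Z}}_n]\bu$ on real vectors $\bu$. Since $\mathbf{Z}_n$ is symmetric and $\alpha^{\psi-\phi}+\alpha^{\phi-\psi}=-1$ for $\phi\neq\psi$, the resistances cancel and
\begin{equation}\label{eq:E}
E_n(\bu)=\sum_{\phi}x_n^{\phi\phi}u_\phi^2-\sum_{\phi<\psi}x_n^{\phi\psi}u_\phi u_\psi.
\end{equation}
The condition to be placed on the lines is the following.

\smallskip
\noindent\textbf{(A)} \emph{For every line $n$, $E_n(\bu)>0$ for all real $\bu\neq\mathbf{0}$ supported on $\Phi_n$.}
\smallskip

\noindent It holds if each line falls under one of two cases:\\
\hspace*{1em}\textbf{(a1)} $2x_n^{\phi\phi}>\sum_{\psi\neq\phi}|x_n^{\phi\psi}|$ for all $\phi\in\Phi_n$. To see this, use $|u_\phi u_\psi|\leq\frac12(u_\phi^2+u_\psi^2)$ in \eqref{eq:E}. This case is the hypothesis of \cite[Prop.~4]{KZGB}, and it includes that of \cite[Cor.~1]{KZGB}.\\
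\hspace*{1em}\textbf{(a2)} The reactance matrix $\imag[\mathbf{Z}_n]$ restricted to $\Phi_n$ is positive-definite. Indeed, \eqref{eq:E} equals $\mathbf{w}^H\imag[\mathbf{Z}_n]\mathbf{w}$ for $w_\phi:=\alpha^{\phi}u_\phi$.

\subsection{Convergence under Reactive Power Limits}\label{subsec:con}
The main theorem of \cite{KZGB} is the next statement with all lines in case (a1).

\begin{proposition}\label{pro:main}
Consider the model \eqref{eq:model} with fixed active injections, and assume (A). Then $\bX$ is invertible, and
\begin{equation}\label{eq:mubar}
\bar{\mu}:=\lambda_{\min}(\bX^{-1}+\bX^{-\top})>0.
\end{equation}
For every $\mu\in(0,\bar{\mu})$, it holds that $\rho:=\|\mathbf{I}-\mu\bX\|_2<1$, the rule \eqref{eq:rule} has a unique equilibrium $\bq^{\mathrm{e}}$, and from any $\bq^0$
\begin{equation}\label{eq:rate}
\|\bq^t-\bq^{\mathrm{e}}\|_2\leq\rho^t\|\bq^0-\bq^{\mathrm{e}}\|_2.
\end{equation}
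Moreover, $\bar{\mu}$ is the threshold of \cite[Prop.~6]{KZGB}: for an orthogonal diagonalization $\bX\bX^{\top}=\mathbf{U}\mathbf{\Lambda}\mathbf{U}^{\top}$,
\begin{equation}\label{eq:old}
\bar{\mu}=\lambda_{\min}\big(\mathbf{\Lambda}^{-1/2}\mathbf{U}^{\top}(\bX+\bX^{\top})\mathbf{U}\mathbf{\Lambda}^{-1/2}\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Multiply \eqref{eq:inc-q} by $\dlv_n^{\top}$ and sum over $n\geq1$. Each flow $\dlQ_n$ appears with a minus sign at bus $n$, and with a plus sign at bus $\pi_n$ unless $\pi_n=0$, where $\dlv_0=\mathbf{0}$ anyway. Together with \eqref{eq:inc-v}, this gives
\begin{equation}\label{eq:parts}
\dlq^{\top}\dlv=\sum_{n=1}^N\dlQ_n^{\top}(\dlv_{\pi_n}-\dlv_n)=2\sum_{n=1}^N E_n(\dlQ_n).
\end{equation}
Let $\dlq\neq\mathbf{0}$. Some $\dlQ_n$ is nonzero by \eqref{eq:inc-q}, so $\dlq^{\top}\dlv>0$ by (A). In particular $\dlv\neq\mathbf{0}$, and $\bX$ is invertible. Since $2\dlq^{\top}\dlv=\dlv^{\top}(\bX^{-1}+\bX^{-\top})\dlv$ and $\dlv$ ranges over all nonzero vectors, we get $\bar{\mu}>0$ and $2\dlq^{\top}\dlv\geq\bar{\mu}\|\dlv\|_2^2$. For $0<\mu<\bar{\mu}$, therefore,
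\begin{align}
\|\dlq-\mu\dlv\|_2^2&=\|\dlq\|_2^2-2\mu\,\dlq^{\top}\dlv+\mu^2\|\dlv\|_2^2\nonumber\\
&\leq\|\dlq\|_2^2-\mu(\bar{\mu}-\mu)\|\dlv\|_2^2\nonumber\\
&<\|\dlq\|_2^2.\label{eq:square}
\end{align}
Maximizing over the compact sphere $\|\dlq\|_2=1$ shows that $\rho<1$. Changing $\bq^t$ by $\dlq$ changes the arguments of the $g_i$'s by $\dlq-\mu\dlv$. By \eqref{eq:lip}, the map $\bq^t\mapsto\bq^{t+1}$ is thus $\rho$-Lipschitz. A self-map of Euclidean space with Lipschitz constant below one has exactly one fixed point (Banach's theorem), and iterating the Lipschitz bound gives \eqref{eq:rate}.

It remains to match the two expressions for $\bar{\mu}$. The square matrix $\mathbf{W}:=\bX^{\top}\mathbf{U}\mathbf{\Lambda}^{-1/2}$ satisfies $\mathbf{W}^{\top}\mathbf{W}=\mathbf{I}$, and the matrix in \eqref{eq:old} equals $\mathbf{W}^{\top}(\bX^{-1}+\bX^{-\top})\mathbf{W}$. It therefore has the same eigenvalues as $\bX^{-1}+\bX^{-\top}$.
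\end{IEEEproof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}\label{re:compare}
Identity \eqref{eq:parts} is the quadratic form of the factorization in \cite[Prop.~2]{KZGB}, reached without deriving that factorization. With \eqref{eq:E}, it takes over the role of Propositions~1, 2, and 4 and Corollary~1 of \cite{KZGB}. Inequality \eqref{eq:square} replaces the matrix inequality behind Proposition~6 there. The diagonalization of $\bX\bX^{\top}$ plays no part in the convergence argument, and serves only to compare the two formulas for the threshold.
\end{remark}

\begin{remark}\label{re:missing}
For missing phases, \cite{KZGB} deletes rows and columns of $3N\times3N$ matrices. Deleting them from the sensitivity matrix gives the present $\bX$. Deleting them only after multiplying that matrix by its transpose replaces $\bX\bX^{\top}$ in \eqref{eq:old} by $\mathbf{K}=\bX\bX^{\top}+\mathbf{Y}\mathbf{Y}^{\top}$, where $\mathbf{Y}$ is the block with existing rows and absent columns. The resulting threshold is the largest $\mu$ for which $\bX+\bX^{\top}-\mu\mathbf{K}$ is positive semidefinite, so it is at most $\bar{\mu}$. Both conventions are thus covered.
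\end{remark}

The same two relations can be read backwards, which gives the following converse; see the Appendix.

\begin{proposition}\label{pro:converse}
Under the model \eqref{eq:model}, if $\|\mathbf{I}-\mu\bX\|_2<1$ for some $\mu>0$, then (A) holds and $\mu<\bar{\mu}$.
\end{proposition}

Proposition~\ref{pro:converse} concerns contraction in the Euclidean norm. On a particular feeder, the rule may still converge for larger step sizes.

\subsection{Coupling across Phases}\label{subsec:coupling}
The sign pattern found in \cite[Sec.~IV-A]{KZGB} can also be read from \eqref{eq:inc}, by summing along paths as in \cite{GanLow}. Let $\mathcal{P}_n$ be the set of lines between the root and bus $n$. A unit injection at $(n,\psi)$ lowers the phase-$\psi$ flow by one on the lines of $\mathcal{P}_n$ and leaves all other flows unchanged. Adding \eqref{eq:inc-v} along $\mathcal{P}_m$ yields
\begin{equation}\label{eq:paths}
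\bX_{(m,\phi),(n,\psi)}=\sum_{k\in\mathcal{P}_m\cap\mathcal{P}_n}2\imag[\alpha^{\psi-\phi}z_k^{\phi\psi}].
\end{equation}
With phases counted modulo 3, the summand is
\begin{equation*}
\begin{cases}
2x_k^{\phi\phi}, & \phi=\psi\\
-x_k^{\phi\psi}-\sqrt{3}\,r_k^{\phi\psi}, & \phi=\psi-1\\
-x_k^{\phi\psi}+\sqrt{3}\,r_k^{\phi\psi}, & \phi=\psi+1.
\end{cases}
\end{equation*}
Suppose that all resistances and reactances among existing phases are positive, and that the two paths share a line. The injection then raises the voltage of bus $m$ on the same phase and lowers it on the preceding one. Its effect on the following phase can have either sign.

\subsection{Convergence without Reactive Power Limits}\label{subsec:uncon}
Unlimited reactive support is handled in \cite[Props.~3 and 5]{KZGB} through a general theorem on descent methods. Here it is the case $g_i(y)=y$ of Proposition~\ref{pro:main}, as verified in the Appendix.

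\begin{corollary}\label{co:uncon}
In the setting of Proposition~\ref{pro:main}, let $\overline{q}_i=\infty$ and $c_i=0$ for all $i$. For $\mu\in(0,\bar{\mu})$, the rule \eqref{eq:rule} converges to the unique minimizer of $\|\bv(\bq)-v_0\mathbf{1}\|_2^2$. Furthermore,
\begin{equation}\label{eq:lower}
\bar{\mu}\geq\frac{\lambda_{\min}(\bX+\bX^{\top})}{\lambda_{\max}(\bX^{\top}\bX)}
\end{equation}
and $\bar{\mu}=2/\lambda_{\max}(\bX)$ if the grid is single-phase.
\end{corollary}

The right-hand side of \eqref{eq:lower} is the step size bound of \cite[Prop.~5]{KZGB}. For single-phase grids, where (A) means that all reactances are positive, it reduces to the bound $2\lambda_{\min}(\bX)/\lambda_{\max}^2(\bX)$ of \cite[Prop.~3]{KZGB}. Corollary~\ref{co:uncon} therefore contains both results.

\section{An Analytical Example}\label{sec:example}
Consider a single transposed three-phase line with self-reactance $x_s$ and mutual impedance $r_m+jx_m$, where $x_s>x_m\geq0$. Case (a1) applies. By \eqref{eq:paths}, $\bX$ is circulant with first row
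\[
[\,2x_s\quad -x_m-\sqrt{3}r_m\quad -x_m+\sqrt{3}r_m\,].
\]
It is thus a normal matrix with eigenvalues $2(x_s-x_m)$ and $2x_s+x_m\pm3jr_m$, and \eqref{eq:mubar} becomes
\begin{equation*}
\bar{\mu}=\min\left\{\frac{1}{x_s-x_m},\;\frac{2(2x_s+x_m)}{(2x_s+x_m)^2+9r_m^2}\right\}.
\end{equation*}
Mutual resistance does not affect (A), but it can shrink the admissible step sizes. By normality, the spectral radius of $\mathbf{I}-\mu\bX$ equals its norm, which is at least one for $\mu\geq\bar{\mu}$ by Proposition~\ref{pro:converse}. For such $\mu$, the rule with no limits and no costs fails to converge from some initial points. Hence the range in Proposition~\ref{pro:main} cannot be enlarged for this feeder.

\section{Conclusions}\label{sec:conclusions}
The multi-phase convergence theorem of \cite{KZGB} was derived directly from the linearized branch equations. Summation by parts shows that, under (A), a change in reactive injections has a positive inner product with the voltage change it causes. Expanding a square turns this fact into a contraction over the full known step size range, with or without reactive power limits. As in \cite{KZGB}, the guarantee is for the linearized radial model with fixed active injections. The full AC model and the accelerated rule were not addressed.

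\appendix
\begin{IEEEproof}[Proof of Proposition~\ref{pro:converse}]
By the first line of \eqref{eq:square}, the hypothesis gives
\begin{equation}\label{eq:strict}
2\dlq^{\top}\dlv>\mu\|\dlv\|_2^2\geq0\quad\text{for all }\dlq\neq\mathbf{0}.
\end{equation}
Fix a line $n$ and a real $\bu\neq\mathbf{0}$ supported on $\Phi_n$. Inject $-\bu$ at bus $n$ and, if $\pi_n\neq0$, inject $\bu$ at bus $\pi_n$, which is possible because $\Phi_n\subseteq\Phi_{\pi_n}$. Then $\dlQ_n=\bu$ and all other flow changes vanish. Identity \eqref{eq:parts}, which does not rely on (A), reads $\dlq^{\top}\dlv=2E_n(\bu)$. Thus \eqref{eq:strict} implies (A), and $\bX$ is invertible by Proposition~\ref{pro:main}. Choosing $\dlv$ in \eqref{eq:strict} as an eigenvector of $\bX^{-1}+\bX^{-\top}$ for the eigenvalue $\bar{\mu}$ yields $\bar{\mu}>\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:uncon}]
With $g_i(y)=y$, the equilibria are the solutions of $\bv(\bq)=v_0\mathbf{1}$. Proposition~\ref{pro:main} gives convergence to the only such solution, which is the only point where the nonnegative cost vanishes. Substituting $\dlv=\bX\dlq$ in the Rayleigh quotient for \eqref{eq:mubar} gives
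\begin{equation*}
\bar{\mu}=\min_{\|\dlq\|_2=1}\frac{\dlq^{\top}(\bX+\bX^{\top})\dlq}{\dlq^{\top}\bX^{\top}\bX\,\dlq}.
\end{equation*}
Numerator and denominator are positive, and bounding them separately proves \eqref{eq:lower}. In a single-phase grid, $\bX$ is symmetric by \eqref{eq:paths} and positive-definite by \eqref{eq:parts}, so $\bar{\mu}=2\lambda_{\min}(\bX^{-1})=2/\lambda_{\max}(\bX)$.
\end{IEEEproof}

\end{document}
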